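# The number of sweeps needed for a common solution of equilibrium and split fixed-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid extragradient algorithms for a common solution of $m$ equilibrium and split fixed-point problems evaluate all $m$ components in each iteration. We ask how many such sweeps are necessary to bring every residual below $\varepsilon$ on the cube $[-1,1]^d$. Only evaluations are counted, $\varepsilon$ is small in terms of $d$, and $m$ is large in terms of both. For monotone Lipschitz-type bifunctions and nonexpansive or strictly pseudocontractive mappings with the endpoint condition, the worst-case number stays bounded as $\varepsilon\to0$. It lies between $c\,d^2/\log d$ and $C\,d^2\log d$ for deterministic algorithms ($d\ge4$), and it has order $d$ for randomized ones. For demicontractive mappings with fixed constants and $d\ge2$, it has order $d\log(1/\varepsilon)$. This last lower bound holds even for randomized algorithms and for Lipschitz quasinonexpansive mappings that all have the same unique fixed point.

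**Mathematics Subject Classification:** 47H09; 47J25; 52A35; 68Q17; 90C33

**Keywords:** Hybrid extragradient algorithm; Equilibrium problem; Demicontractive mapping; Evaluation complexity

## 1 Introduction

Equilibrium problems [2] and fixed-point problems often occur in large families for which a common solution is sought. Hieu, Muu and Anh [14] solved such families by parallel hybrid extragradient methods. Arfat, Kumam, Khan, Seangwattana and Iqbal [1] gave inertial variants for pseudomonotone bifunctions and split problems with multivalued demicontractive mappings. Their experiment has one unknown and several hundred thousand components, and it takes between 68 and 102 iterations, each involving the whole family.

This disproportion suggests a question: *when the family is much larger than the dimension, how often must an algorithm go through it?* For a family of $m$ components we call $m$ evaluations a *sweep*, however they are distributed among the components. On $[-1,1]^d$, with the constants in the hypotheses fixed, $\varepsilon$ small in terms of $d$, and $m\to\infty$, we obtain the following worst-case numbers of sweeps.

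| Components (under Assumption 2.1) | Deterministic | Randomized |
|---|---|---|
| Monotone, nonexpansive or strictly pseudocontractive | $\Omega(d^2/\log d)$ and $O(d^2\log d)$, for $d\ge4$ | $\Theta(d)$ |
| General, including demicontractive, for $d\ge2$ | $\Theta(d\log(1/\varepsilon))$ | $\Theta(d\log(1/\varepsilon))$ |

The upper bound in the second row is the classical center-of-gravity bound [13, 16]. It is the best deterministic bound we know of in the literature for black-box components in general dimension at high accuracy. The randomized upper bound in the first row adapts Clarkson's algorithm [9]. The derandomization of that algorithm by Chazelle and Matoušek [7] needs combinatorial information about the constraints that evaluations do not supply. Deterministic results in related models were obtained by Gao et al. [11] on the line and by Chan [6] in the plane.

Our contributions are the nearly matching quadratic bounds for deterministic algorithms and the two randomized lower bounds. The quadratic upper bound is related to the sparse overlap theorem of Fox et al. [10], which gives a point in a positive fraction of a prescribed family of simplices. We choose the vertex sets online and obtain a point in *all* of their convex hulls. The lower bounds build on resisting oracles and nested boxes [16], and on the idea of hiding a chain among many components, used for sums in [18] and for maxima in [5].

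Section 2 fixes the model and collects the tools. Section 3 contains the algorithms and the upper bounds, and Sect. 4 constructs the worst-case examples.

## 2 Preliminaries

Let $K\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter at most $R$, where $R\ge1$. We write $\mathcal P_A$ for the metric projection onto $A$, $\mathcal D$ for the Hausdorff metric, and $[m]=\{1,\dots,m\}$. The letter $C$ denotes absolute constants, and $0<\varepsilon\le1$.

**Assumption 2.1** Each component $i\in[m]$ is of one of two kinds.

(E) It is a bifunction $g:K\times K\to\mathbb R$ such that $g(x,x)=0$, $g(x,\cdot)$ is convex and lower semicontinuous, $g(x,y)\ge0$ implies $g(y,x)\le0$, and
$$g(x,y)+g(y,z)\ge g(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,$$
where $c_1,c_2>0$. Its solution set is $F_i=\{x\in K:g(x,y)\ge0\text{ for all }y\in K\}$.

(F) It is a linear map $\Theta$ from $\mathbb R^d$ to a Hilbert space, together with a mapping $S$ on that space with nonempty compact values. Every fixed point $p$ satisfies the endpoint condition $Sp=\{p\}$ and
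$$\mathcal D(Sy,Sp)^2\le\|y-p\|^2+\kappa\operatorname{dist}(y,Sy)^2\quad\text{for all }y,$$
where $0\le\kappa<1$. Its solution set is $F_i=\{x\in K:\Theta x\in\operatorname{Fix}(S)\}$.

Moreover, $\Gamma=\bigcap_iF_i\ne\emptyset$.

Ordinary fixed-point problems are the case $\Theta=\mathrm{Id}$. Fix step sizes $\vartheta,\lambda>0$ and $\alpha\in(0,1]$ such that $1-2\vartheta\max(c_1,c_2)\ge\alpha$ for components of kind (E) and $\lambda(1-\kappa-\lambda\|\Theta\|^2)\ge\alpha$ for those of kind (F).

An *evaluation* of kind (E) at $x\in K$ returns the extragradient points
$$u=\operatorname*{argmin}_{y\in K}\{\vartheta g(x,y)+\tfrac12\|x-y\|^2\},\qquad U_ix=\operatorname*{argmin}_{y\in K}\{\vartheta g(u,y)+\tfrac12\|x-y\|^2\},$$
and its residual is $r_i(x)=\|x-u\|$. An evaluation of kind (F) at $x\in\mathbb R^d$ returns a point $u\in S\Theta x$ farthest from $\Theta x$, and we put
$$U_ix=x+\lambda\Theta^*(u-\Theta x),\qquad r_i(x)=\|u-\Theta x\|.$$
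An *$\varepsilon$-solution* is a point $x\in K$ with $\max_ir_i(x)\le\varepsilon$. An algorithm knows $K$, the linear maps and the constants, and it is charged only for evaluations.

The first lemma is standard; see [1, 17]. We include the proof because its intermediate estimates are needed later.

**Lemma 2.2** *For $x\in K$ and $z\in F_i$,*
$$\|U_ix-z\|^2\le\|x-z\|^2-\alpha r_i(x)^2.\tag{2.1}$$

*Proof* In case (E), optimality gives $\vartheta(g(x,y)-g(x,u))\ge\langle x-u,y-u\rangle$ for $y\in K$. Hence
$$\vartheta g(u,y)\ge\langle x-u,y-u\rangle-\vartheta c_1\|x-u\|^2-\vartheta c_2\|y-u\|^2.\tag{2.2}$$
For $w=U_ix$ we likewise have $\vartheta(g(u,z)-g(u,w))\ge\langle x-w,z-w\rangle$. Adding (2.2) with $y=w$ and expanding the inner products yields
$$\|w-z\|^2\le\|x-z\|^2-\alpha r_i(x)^2+2\vartheta g(u,z)\qquad(z\in K).\tag{2.3}$$
If $z\in F_i$, then $g(u,z)\le0$.

In case (F), demicontractivity gives $2\langle u-\Theta x,\Theta(x-z)\rangle\le-(1-\kappa)r_i(x)^2$. Expanding $\|U_ix-z\|^2$ proves (2.1). $\square$

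Note that $r_i(x)=0$ if and only if $x\in F_i$, for $x\in K$. Thus $F_i$ is the set of $z\in K$ that satisfy (2.1) for every $x\in K$, and so it is convex. We shall use a quantitative form of this convexity.

**(H)** There are $\Lambda\ge1$ and $\gamma\in(0,1]$ such that, for all $i$ and $\delta\in(0,1]$, we have $r_i\le\Lambda\delta^\gamma$ on $\operatorname{conv}\{x\in K:r_i(x)\le\delta\}$.

For nonexpansive mappings, this type of property goes back to Bruck [4].

**Lemma 2.3** *Under Assumption 2.1, condition* (H) *holds if each component has one of the following properties.*

1. *It is monotone: $g(x,y)+g(y,x)\le0$.*
2. *It is strictly pseudocontractive: $\mathcal D(Sy,Sy')^2\le\|y-y'\|^2+\kappa\|(y-u)-(y'-u')\|^2$ for all $u\in Sy$ and $u'\in Sy'$. This includes nonexpansive mappings.*
3. *It has an error bound $\operatorname{dist}(x,F_i)\le\Lambda_ir_i(x)^{\gamma_i}$ on $K$, with $\gamma_i>0$.*

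*Proof* Let $c=\sum_t\mu_tx_t$ be a convex combination of points of $K$ with $r_i(x_t)\le\delta$.

(1) Let $u_t$ be the first extragradient point at $x_t$. For $y\in K$, apply (2.2) at $u_t+(\delta/R)(y-u_t)$. Its right side is at least $-2\delta^2$, so convexity gives $\vartheta g(u_t,y)\ge-2R\delta$. By monotonicity and convexity, $\bar u=\sum\mu_tu_t$ satisfies $\vartheta g(y,\bar u)\le2R\delta$ for all $y\in K$. Now (2.3), with $x=c$ and $z=\bar u$, gives $\alpha r_i(c)^2\le\delta^2+4R\delta$.

(2) Let $u$ be the point returned at $c$, and put $r=r_i(c)$ and $a_t=\|\Theta(c-x_t)\|$. Then
$$\|u-\Theta x_t\|\le\mathcal D(S\Theta c,S\Theta x_t)+\delta\le(a_t^2+\kappa r^2)^{1/2}+2\delta.$$
Square and average, using $\sum\mu_t\|u-\Theta x_t\|^2=r^2+\sum\mu_ta_t^2$. This gives $(1-\kappa)r^2\le4\delta(\|\Theta\|R+r+\delta)$, and $r\le R/\sqrt\alpha$ by (2.1).

(3) By (2.1) and convexity of the distance, $\sqrt\alpha\,r_i(c)\le\operatorname{dist}(c,F_i)\le\Lambda_i\delta^{\gamma_i}$. $\square$

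Given $\delta\in(0,1]$, we say that $i$ *accepts* $x$ if $r_i(x)\le\delta$ and *rejects* it otherwise. Our algorithms keep a convex set $\mathcal C$, initially $K$. If $i$ rejects the centroid $x$ of $\mathcal C$, a *cut* replaces $\mathcal C$ by
$$\{y\in\mathcal C:\|U_ix-y\|\le\|x-y\|\}.$$
Put
$$L=\log\frac{4R^2}{\alpha\delta^2},\qquad n=\lceil3dL\rceil.\tag{2.4}$$

**Lemma 2.4** *At most $n$ cuts can be made.*

*Proof* Fix $z\in\Gamma$. At a cut, (2.1) gives $\|U_ix-x\|\le2R$ and
$$\|x-y\|^2-\|U_ix-y\|^2\ge\alpha\delta^2-4R\|y-z\|.$$
Hence $\mathcal C$ always contains $z+e^{-L}(K-z)$. A cut removes the centroid, so by Grünbaum's inequality [13] it retains at most the fraction $1-1/e<e^{-1/3}$ of the volume. $\square$

Taking $\delta=\varepsilon$ and evaluating every component at every centroid, we therefore find an $\varepsilon$-solution within
$$n+1=O\big(d\log(2R/(\alpha\varepsilon))\big)\ \text{sweeps}.\tag{2.5}$$

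We also need four classical facts. An *$\eta$-net* for a family of subsets of $[n]$ is a set meeting every member with more than $\eta n$ elements.

**Lemma 2.5** ([3, 15])

1. *Any $d+2$ points of $\mathbb R^d$ can be split into two parts whose convex hulls have a common point, called a Radon point.*
2. *Every finite sequence in $\mathbb R^d$ has a centerpoint: a point such that each closed halfspace containing it contains at least the fraction $1/(d+1)$ of the sequence.*
3. *For a family of VC-dimension at most $v$, any sample of at least $C\eta^{-1}(v\log(2/\eta)+\log(1/q))$ independent uniform elements of $[n]$ is an $\eta$-net with probability at least $1-q$.*
4. *If $s\ge v\ge2$, then $s$ real polynomials of degree at most $D$ in $v$ variables have at most $(50Ds/v)^v$ sign patterns.*

## 3 Algorithms and convergence analysis

A *schedule* of length $n$ and width $w$ is a deterministic rule that successively names at most $n$ groups $G_t\subset[m]$, each of size at most $w$. After naming $G_t$, it is shown an arbitrary point $x_t\in\mathbb R^d$. Whatever the points are, it must end with
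$$\bigcap_{i=1}^m\operatorname{conv}\{x_t:i\in G_t\}\ne\emptyset.\tag{3.1}$$

**Algorithm 1** (Scheduled hybrid extragradient algorithm)

**Initialization:** Set $\mathcal C=K$ and $\delta=(\varepsilon/\Lambda)^{1/\gamma}$. Take $n$ from (2.4) and the schedule from Lemma 3.2.

**Step 1.** Obtain the next group $G_t$. If the schedule has ended, return a point of (3.1).

**Step 2.** Evaluate the members of $G_t$ at the centroid $x$ of $\mathcal C$. If some member rejects $x$, make one cut and repeat Step 2. Otherwise show $x_t=x$ to the schedule and go to Step 1.

**Theorem 3.1** *Under Assumption 2.1 and* (H)*, Algorithm 1 returns an $\varepsilon$-solution after at most*
$$C\,d^2\log(2d)\,m+C\,d^4L^2\log(2dL)$$
*evaluations, where $L$ is given by (2.4) with $\delta=(\varepsilon/\Lambda)^{1/\gamma}$.*

The theorem rests on a purely geometric statement.

**Lemma 3.2** *For all positive integers $d,m,n$ there is a schedule of length $n$ and width $2W/n$, where*
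$$W\le C\,d^2\log(2d)\,m+C\,d^2n^2\log(2n).$$

*Proof* Each index will follow a sparse list of times. It moves to a denser list when a halfspace shows that its current list misses too many points.

*Step 1. Counting configurations.* Consider $\mathbf x\in(\mathbb R^d\cup\{*\})^n$, where $*$ marks a skipped time and belongs to no halfspace. Let $\mathcal R(\mathbf x)$ be the family of sets
$$\{s\in J:x_s\in H\},\qquad J\subset[n]\text{ an interval},\quad H\text{ a closed halfspace}.\tag{3.2}$$
On $v\ge d+1$ indices it has at most $(v+1)^2(ev/(d+1))^{d+1}$ traces. Its VC-dimension is therefore at most $Cd$.

We claim that at most $e^b$ different families $\mathcal R(\mathbf x)$ occur, where $b=Cd^2n\log(2n)$. The argument is that of Goodman and Pollack [12]. Form the matrix with columns $(x_s,1)$, using zero columns for skipped times. A set $A$ of unskipped times is cut out by a halfspace exactly when there is no nonzero linear dependence among the nonzero columns with coefficients nonnegative on $A$ and nonpositive off $A$. If such a dependence exists, one with minimal support involves a minimally dependent set of columns. By Cramer's rule, the signs of the minors determine these sets and the signs of their dependences. Hence they determine $\mathcal R(\mathbf x)$. There are between $(d+1)n$ and $(n+1)^{d+1}$ minors, of degree at most $d+1$ in $(d+1)n$ entries. Lemma 2.5(4) proves the claim.

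*Step 2. Choosing the lists.* For $k\ge0$ put
$$\eta_k=\frac{2^{-k}}{8(d+1)},\qquad D_k=\lceil C2^k(k+1)d^2\log(2d)\rceil.$$
If $D_k\ge n$, let $N_{i,k}=[n]$. Otherwise let $N_{i,k}$ consist of $D_k$ uniform samples from $[n]$, all choices being independent. For large $C$ we have $D_k\ge1/\eta_k$, and $N_{i,k}$ is an $\eta_k$-net for a given family $\mathcal R=\mathcal R(\mathbf x)$ with probability at least $1-4^{-k-1}$.

Define
$$X_i(\mathcal R)=\min\Big\{n,\ D_0+\sum_{k\ge0}D_{k+1}\mathbf 1[N_{i,k}\text{ is not an }\eta_k\text{-net for }\mathcal R]\Big\}.$$
These variables are independent, and $\mathbb EX_i\le\mu:=\sum_k4^{-k}D_k\le Cd^2\log(2d)$. Since $e^u\le1+2u$ on $[0,1]$, we get $\mathbb E\exp(\sum_iX_i/n)\le e^{2m\mu/n}$. Markov's inequality and Step 1 now show that the lists can be fixed so that
$$\sum_iX_i(\mathcal R(\mathbf x))\le W:=2m\mu+n(b+1)\quad\text{for every }\mathbf x.\tag{3.3}$$

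*Step 3. The rule.* Say that $N_{i,k}$ has *failed before $t$* if it misses a set (3.2) with $J\subset[1,t)$ and more than $\eta_kn$ elements. Let $k_i(t)$ be the least $k$ for which this has not happened. It exists because $[n]$ never fails, it depends only on $x_1,\dots,x_{t-1}$, and it is nondecreasing in $t$. Put
$$G_t=\{i:t\in N_{i,k_i(t)}\}.$$
If $|G_t|\le2W/n$, name this group and receive $x_t$. Otherwise skip time $t$ and set $x_t=*$.

Index $i$ reaches level $k+1$ only if $N_{i,k}$ is not an $\eta_k$-net for the final family $\mathcal R(\mathbf x)$. So (3.3) gives $\sum_t|G_t|\le W$, including skipped times. Consequently fewer than $n/2$ times are skipped.

*Step 4. The common point.* Fix $i$, and let $H$ be a closed halfspace containing no $x_t$ with $i\in G_t$. The set $J_k=\{t:k_i(t)=k\}$ is an interval, and $A_k=\{t\in J_k:x_t\in H\}$ misses $N_{i,k}$.

If $A_k\ne\emptyset$, then $n>D_k\ge1/\eta_k$. Since $N_{i,k}$ has not failed before $\max J_k$, we have $|A_k|\le\eta_kn+1\le2\eta_kn$. Summing over the finitely many nonempty $A_k$ shows that $H$ contains fewer than $n/(2(d+1))$ points of the sequence.

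Let $c$ be a centerpoint of the unskipped points. By Step 3, no such $H$ contains $c$. By separation, $c$ lies in the convex hull of the unskipped $x_t$ with $i\in G_t$. As $i$ was arbitrary, (3.1) holds. $\square$

The passage from nets to centerpoints in Step 4 is well known; see [8] for its use in Tverberg-type theorems. The lists depend only on $d,m,n$, so the resulting algorithm is deterministic. We do not claim that they can be constructed efficiently.

*Proof of Theorem 3.1* Each execution of Step 2 of the algorithm makes a cut or completes a group. By Lemma 2.4 there are at most $2n$ executions, and together they cost at most $4W$ evaluations. For every $i$, the output is a convex combination of points accepted by $i$. By (H), its residuals are at most $\Lambda\delta^\gamma=\varepsilon$. $\square$

Randomization saves about a factor $d$. The next algorithm accumulates violated constraints as in [9] and finishes with a Radon point.

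**Algorithm 2** (Sampled hybrid extragradient algorithm)

**Initialization:** Take $\mathcal C,\delta,n$ as above. Set $V=\emptyset$, $n'=n+d+2$ and $h=\lceil\sqrt{n'm}\rceil$.

**Step 1.** At the centroid $x$ of $\mathcal C$, evaluate the members of $V$ and $h$ independent uniform indices. If one rejects $x$, make one cut and repeat Step 1.

**Step 2.** Record $x$, evaluate all components at $x$, and add the rejecting indices to $V$. If $d+2$ points have been recorded, return a Radon point of them. Otherwise go to Step 1.

**Theorem 3.3** *Under Assumption 2.1 and* (H)*, Algorithm 2 always returns an $\varepsilon$-solution. With probability at least $9/10$ it uses at most $(d+2)m+C(dL)^{3/2}\sqrt m$ evaluations.*

*Proof* An index rejects at most one recorded point, because it then enters $V$. It therefore accepts every point in one part of the Radon partition, and (H) applies.

Step 1 is executed at most $n'$ times. If $v$ indices reject the current centroid, the expected number added to $V$ after this execution is at most $v(1-v/m)^h\le m/h$. So the final set $V$ has expected size at most $n'm/h$. The expected total cost of Step 1 is thus at most $n'(h+n'm/h)\le3(n')^{3/2}\sqrt m$, and we apply Markov's inequality to this cost. Step 2 costs $(d+2)m$ in total. $\square$

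*Remark 3.4* For $d=1$, the setting of the experiment in [1], condition (H) is unnecessary. Run Algorithm 1 with $\delta=0$ and $n=1+\lceil\log_2(R/(\sqrt\alpha\,\varepsilon))\rceil$, and stop early if $n$ cuts occur. In that event $\mathcal C\supset\Gamma$ has length at most $\sqrt\alpha\,\varepsilon$, so each of its points is an $\varepsilon$-solution by (2.1). Otherwise the output lies in every convex set $F_i$. The cost is $O(m+n^2\log(2n))$.

## 4 Worst-case examples and results

In this section $K=[-1,1]^d$, and the components are single-valued quasinonexpansive mappings $T_i$ of $\mathbb R^d$. Thus $\Theta=\mathrm{Id}$, $\kappa=0$, an evaluation returns $T_ix$, and $r_i(x)=\|x-T_ix\|$.

**Theorem 4.1** *Let $d,m\ge4$ and $\varepsilon\le e^{-Cd^3}$, with $C$ a sufficiently large absolute constant. Suppose that a deterministic algorithm finds an $\varepsilon$-solution whenever the $T_i$ are projections onto polytopes in $K$ with a common point. Then on some such family it uses more than*
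$$\frac{d^2m}{147\log_2d}$$
*evaluations.*

*Proof* Put
$$a=\lfloor d/4\rfloor,\qquad k=\lfloor\log_2a\rfloor+1,\qquad B=\lfloor d/(2k)\rfloor,\qquad\theta=d^{-6}.$$
Then $k\le a$, $\frac13\log_2d\le k\le\log_2d$, $a\ge d/7$ and $B\ge d/(3k)$. Since $\lfloor m/4\rfloor\ge m/7$, it suffices to defeat an algorithm that uses at most $aB\lfloor m/4\rfloor$ evaluations.

Divide its run into $B$ stages, each consisting of $a$ rounds of at most $m/4$ evaluations. Each stage will work in $2a$ dimensions but use up only $k$ of them.

*Step 1. Answering evaluations.* We keep finite sets $Y_i$, initially empty, and a compact convex region $Z$ that only shrinks. An evaluation of $T_i$ at $x$ is answered by the projection of $x$ onto $\operatorname{conv}(Y_i\cup Z)$. This answer lies in $\operatorname{conv}(Y_i\cup\{y\})$ for some $y\in Z$, and index $i$ *stores* $y$ in $Y_i$.

At the end we choose $z\in Z$ and let $T_i$ be the projection onto $F_i=\operatorname{conv}(Y_i\cup\{z\})$. This polytope contains every answer given for $i$ and is contained in every set used to compute one. Hence all answers are consistent with $T_i$.

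*Step 2. The rounds of a stage.* A stage starts with $Z$ equal to a ball of radius $\rho$ in an affine subspace of dimension at least $2a$. The first stage starts with the unit ball of $\mathbb R^d$. Choose orthonormal coordinates $(y^1,\dots,y^a,y')$ in this subspace, centered at the center of the ball, with $y^s\in\mathbb R^2$. Put $\rho'=\rho\theta^{a+1}$. In round $t$ the region is
$$Z=\big\{y:\ \|y^s-p^s\|\le\rho'\ (s<t),\quad\|y^s\|\le\rho\theta^s\ (s\ge t),\quad\|y'\|\le\rho'\big\},$$
where $p^t$ is chosen after round $t$ as follows.

For $d^2$ equally spaced unit vectors $u\in\mathbb R^2$, the caps $\{\xi:\langle u,\xi\rangle>\rho\theta^t\cos(\pi/d^2)\}$ of the disc of radius $\rho\theta^t$ are disjoint. Choose $u_t$ whose cap contains $y^t$ for at most $m/(4d^2)$ of the points $y$ stored in this round. *Discard* the indices that stored these points; their later evaluations are still answered as in Step 1. Set
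$$p^t=(\rho\theta^t-\rho')u_t,\qquad f_t(y)=\langle u_t,p^t-y^t\rangle.$$
The regions are then nested. We extend $f_t$ to a $1$-Lipschitz affine function on $\mathbb R^d$ by orthogonal projection. Since $aB\le d^2/8$, at least $m/2$ indices survive the entire run.

Let $y$ be stored in round $t$ by an index that survives the stage. From $1-\cos(\pi/d^2)\ge2d^{-4}$ and the definition of $Z$, we obtain
$$f_t(y)\ge\rho\theta^t(2d^{-4}-\theta),\qquad|f_s(y)|\le2\rho\theta^{t+1}\quad(s\ne t).\tag{4.1}$$

*Step 3. Closing a stage.* Each round evaluates at most half of the indices that survive the stage. Since $a2^{-k}<1$, a random choice shows that there are survivors $i_1,\dots,i_k$, possibly repeated, such that no round evaluates all of them. For each round $t$ pick $j(t)\in[k]$ such that $i_{j(t)}$ was not evaluated in it. Define
$$h=\sum_{t=1}^af_t,\qquad h_j=h-k\sum_{t:\,j(t)=j}f_t.$$
Then $\sum_jh_j=0$. If $i_j$ stored a point in round $t$, then $f_t$ has coefficient $1$ in $h_j$, and all other coefficients have modulus at most $k$. As $2ka\theta\le d^{-4}$, (4.1) gives
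$$\begin{aligned}h_j&\ge\rho'&&\text{at the points stored in this stage by }i_j,\\ h&\ge\rho'&&\text{at the points stored in this stage by any survivor.}\end{aligned}\tag{4.2}$$

Inside the current affine subspace impose the $k$ equations $\sum_{t:j(t)=j}f_t=0$. They hold at $p=(p^1,\dots,p^a,0)$. The next region is the ball of radius $\rho'$ about $p$ in the resulting subspace. It lies in all earlier regions, and $h,h_1,\dots,h_k$ vanish on it. The dimension drops by at most $k$ per stage, so it is still at least $d/2$ after $B$ stages.

*Step 4. The output fails.* The last ball has radius $\rho_*=\theta^{(a+1)B}$. Given the output $x$, choose $z$ in this ball with $\|x-z\|\ge\rho_*$. Let $F_i^b$ be the convex hull of $z$ and the points stored by $i$ in stages $b,\dots,B$. Thus $F_i^1=F_i$ and $F_i^{B+1}=\{z\}$.

Suppose that $\operatorname{dist}(x,F_i^b)\le\tau$ for all survivors $i$ of stage $b$. Write their nearest points as
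$$y_i=\mu_iq_i+(1-\mu_i)w_i,\qquad 0\le\mu_i\le1,$$
where $w_i\in F_i^{b+1}$ and $q_i$ is a convex combination of points stored by $i$ in stage $b$. Take $\mu_i=0$ if there are none. All these points lie in the unit ball, and the functions $h,h_j$ of stage $b$ vanish at every $w_i$. By (4.2) and $\sum_jh_j(x)=0$,
$$\rho_*\sum_j\mu_{i_j}\le\sum_j\big(h_j(y_{i_j})-h_j(x)\big)\le k^2a\tau\le d^3\tau.$$
Hence $\|x-w_{i_1}\|\le3d^3\tau/\rho_*$. For every survivor $i$, (4.2) now gives
$$\rho_*\mu_i\le h(y_i)-h(w_{i_1})\le4d^4\tau/\rho_*.$$
Therefore $\operatorname{dist}(x,F_i^{b+1})\le\tau+2\mu_i\le9d^4\tau/\rho_*^2$.

If $x$ were an $\varepsilon$-solution, induction on $b$ would give
$$\rho_*\le\|x-z\|\le(9d^4/\rho_*^2)^B\varepsilon.$$
But $\log(1/\rho_*)=6(a+1)B\log d=O(d^2)$ and $B\le d$. This contradicts the bound on $\varepsilon$. $\square$

Both randomized lower bounds use the following game. Signs $\sigma_1,\dots,\sigma_p\in\{\pm1\}$ and labels $j_1,\dots,j_p\in[m]$ are chosen independently and uniformly. A question is a pair $(j,b)\in[m]\times\{\pm1\}^p$. It *hits* $k$ if $j_k=j$ and $b_l=\sigma_l$ for all $l<k$. The answer is the largest index $k$ that is hit, or $0$ if there is none, together with all pairs $(\sigma_l,j_l)$ with $l\le k$.

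**Lemma 4.2** *A strategy with at most $Q$ questions outputs $\sigma$ with probability at most $(3/4)^pe^{4Q/m}$. If this bound is at least $9/10$, then $Q\ge pm/25$.*

*Proof* By averaging, we may assume that the strategy is deterministic. Call a question a *record* if its answer index is positive and exceeds all earlier ones. A successful instance with $r$ records is determined by the following data:

- the times of the records and their $r$ answer indices;
- the signs at these indices;
- the labels at the other $p-r$ indices.

Indeed, we can replay the strategy. At a record with index $k$, the question supplies $j_k$ and $\sigma_1,\dots,\sigma_{k-1}$, while the data and the earlier answers supply the rest. Any other answer can be computed from the pairs already known. Finally, the output supplies $\sigma$.

The success probability is therefore at most
$$(2m)^{-p}\sum_r\binom Qr\binom pr2^rm^{p-r}=2^{-p}\sum_r\binom Qr\Big(\frac4m\Big)^r\binom pr2^{-r}\le\Big(\frac34\Big)^pe^{4Q/m}.$$
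The last assertion follows from $\log(4/3)-\log(10/9)>4/25$. $\square$

We say that a randomized algorithm *solves a class with $Q$ evaluations* if it never uses more than $Q$ and, on each family in the class, returns an $\varepsilon$-solution with probability at least $9/10$.

**Theorem 4.3** *Let $\varepsilon\le27^{-d}$. Solving the class of families of $m$ nonexpansive mappings with a common fixed point in $K$ requires $Q\ge dm/25$.*

*Proof* Take $p=d$ in the game, and put
$$a_k(x)=1-\sigma_kx_k,\qquad\phi_k=a_k-2\sum_{l<k}a_l,\qquad H_k=\{\phi_k\le0\},$$
$$T_j=\Big(\mathrm{Id}-\frac1d\sum_{k:\,j_k=j}(\mathrm{Id}-\mathcal P_{H_k})\Big)\circ\mathcal P_K.$$
The first factor is an average of projections and identities. Hence $T_j$ is nonexpansive, and it fixes $\sigma$.

On $K$ we have $0\le a_k\le2$, so $\phi_k(x)>0$ forces $\sigma_lx_l>0$ for all $l<k$. Thus $T_jx$ is determined by the answer to $(j,b)$, where $b$ is the sign vector of $\mathcal P_Kx$, with ties broken in a fixed way.

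Let $x$ be an $\varepsilon$-solution. For every $k$,
$$\tfrac1d\operatorname{dist}(x,H_k)^2\le\langle x-T_{j_k}x,x-\sigma\rangle\le2\sqrt d\,\varepsilon.$$
Since $\|\nabla\phi_k\|^2\le4d$ and $d^{5/2}\le3^d$, we get $\phi_k(x)\le\tau:=(8d^{5/2}\varepsilon)^{1/2}<3^{1-d}$. Induction gives $a_k(x)\le3^{k-1}\tau<1$. So $x$ has sign vector $\sigma$, and Lemma 4.2 applies. $\square$

Finally, we show that without (H) the bound (2.5) has the optimal order, already in the plane.

**Theorem 4.4** *Let $d\ge2$ and $\varepsilon\le(6d)^{-2}$. Consider the class of families of $m$ quasinonexpansive, $3$-Lipschitz mappings of $\mathbb R^d$ that all have the same unique fixed point, lying in $K$. Solving this class requires*
$$Q\ge\frac{md\log_2(1/\varepsilon)}{400}.$$

*Proof* *Step 1. A chain of vector fields.* For integers $\nu,\ell\ge1$, take an instance of the game with $p=\nu\ell$. Bisect $[-1,1]^\nu$ successively $p$ times, cycling through the coordinates. At step $k$ keep the upper or lower half according to $\sigma_k$.

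Let $\beta_k$ be the signed distance from the $k$th bisecting hyperplane, positive on the retained side, and let $v_k=-\nabla\beta_k$. The center $z$ of the final cube satisfies $\beta_k(z)\ge3\eta$, where $\eta=2^{-\ell}/3$. For $y\in\mathbb R^\nu$, let $b(y)$ be the sign string obtained by always keeping the side containing $y$, with ties broken in a fixed way. If $\beta_1(y),\dots,\beta_k(y)>0$, then $b(y)$ and $\sigma$ agree in their first $k$ places. Define
$$\psi_k=\big[\min\{\eta,\beta_1,\dots,\beta_{k-1},2\eta-\beta_k\}\big]_+,\qquad A_j=\frac1p\sum_{k:\,j_k=j}\psi_kv_k.$$
These fields have three properties.

(a) $A_j$ is $1$-Lipschitz and $\langle A_j(y),y-z\rangle\ge\|A_j(y)\|^2$. Indeed, each $\psi_k$ is $1$-Lipschitz, and $\psi_k(y)>0$ implies $\langle v_k,y-z\rangle=\beta_k(z)-\beta_k(y)\ge\eta$. Hence $\langle A_j(y),y-z\rangle\ge\eta\|A_j(y)\|$, while $\|A_j(y)\|\le\eta$.

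(b) If $\min_k\beta_k(y)\le0$, then $\max_j\|A_j(y)\|\ge\eta/p$. Indeed, the first $k$ with $\beta_k(y)\le\eta$ has $\psi_k(y)=\eta$. The vectors $v_l$ with $\psi_l(y)>0$ are signed coordinate vectors having positive inner product with $y-z$, so they cannot cancel.

(c) $A_j(y)$ is determined by the answer to $(j,b(y))$, because every nonzero term has an index hit by this question.

*Step 2. The mappings.* Apply Step 1 with $\nu=d-1$ and $\ell=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$. Then
$$p\ge\frac d{16}\log_2\frac1\varepsilon,\qquad\frac{2p}\eta=6p2^\ell<6d\,4^\ell\le\frac1\varepsilon.\tag{4.3}$$
Apply it again, independently, with $\nu=1$, a single label and a large length $p'$. This gives $A',z',\beta_k',b'$ and $\sigma'$. Put $\chi=[\min\{1,\beta_1',\dots,\beta_{p'}'\}]_+$ and $\hat z=(z,z')$, and let $\pi$ be the projection onto the unit ball. For $x=(y,s)\in\mathbb R^{d-1}\times\mathbb R$, define
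$$V_j(x)=(A_j(y),A'(s)),\qquad V(x)=\chi(s)\pi(x-\hat z),\qquad T_j=\mathrm{Id}-\tfrac12(V_j+V).$$
The fields $V_j$ and $V$ are $1$-Lipschitz and $2$-Lipschitz, respectively, so $T_j$ is $3$-Lipschitz. By (a),
$$\langle x-T_jx,x-\hat z\rangle\ge\tfrac12\big(\|V_j(x)\|^2+\|V(x)\|^2\big)\ge\|x-T_jx\|^2.$$
By (b), every $s$ satisfies $\chi(s)>0$ or $A'(s)\ne0$. So the middle term is positive for $x\ne\hat z$. It follows that $\operatorname{Fix}(T_j)=\{\hat z\}$ and that $T_j$ is quasinonexpansive.

*Step 3. The term $V$ is almost never seen.* Run the algorithm with the same random choices on $\tilde T_j=\mathrm{Id}-\frac12V_j$, extending its rule arbitrarily where necessary. Let $E$ be the event that one of its at most $Q$ evaluation points, or its output, has $\chi(s)>0$. Such a point has $b'(s)=\sigma'$. Conditioning on the first chain and using (c) and Lemma 4.2, we get
$$\Pr(E)\le(Q+1)(3/4)^{p'}e^{4Q}.$$

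Outside $E$, the runs on $T_j$ and $\tilde T_j$ coincide. If their common output $(y,s)$ is an $\varepsilon$-solution for the $T_j$, then (b) and (4.3) force $b(y)=\sigma$. Conditioning now on the second chain, we obtain
$$\frac9{10}\le\Pr(E)+(3/4)^pe^{4Q/m}.$$
Let $p'\to\infty$. Lemma 4.2 gives $Q\ge pm/25$, and (4.3) completes the proof. $\square$

The mappings in Theorem 4.4 are continuous and single-valued. They therefore satisfy the demiclosedness and endpoint conditions used in [1].

## 5 Conclusions

For large families in $\mathbb R^d$ satisfying (H), the number of sweeps needed is bounded independently of the accuracy. At high accuracy it is linear in $d$ with randomization and quadratic, up to logarithmic factors, without it. Admitting all demicontractive mappings changes the answer to order $d\log(1/\varepsilon)$ for $d\ge2$. By Remark 3.4, this change does not occur on the line.

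Two questions remain open here. The deterministic bounds differ by a factor of order $\log^2d$. We also do not know whether a number of sweeps independent of $\varepsilon$ suffices for families consisting only of pseudomonotone bifunctions, with no error bound.
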